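# Only Gaussian and Student Covariates Keep Single-Index Fits in the Index Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semiparametric least-squares fit of a single-index model when the regression function depends on a $k$-dimensional projection of $p$ covariates. For Gaussian covariates, every local minimizer of the population loss lies in the index space, whatever the link function. We ask which other distributions have this property. Among distributions with a density and finite variance in dimension $p\ge3$, the answer is exactly the multivariate Student $t$ family. For Student covariates we also prove that fits with $k$ or more indices have no spurious local minima. When $k=1$, the degenerate critical points of the Gaussian landscape disappear: the curvature at the equator is at least $2\mu e^{-\pi R/\sqrt\mu}$ in magnitude, where $R$ and $\mu$ measure smoothness and signal strength. In contrast, if a Gaussian vector is multiplied by any non-constant random scale bounded away from zero and infinity, some correctly specified single-index model traps randomly initialized gradient flow.

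**Keywords:** Single-index models, multi-index models, misspecification, non-convex landscapes, Student $t$ distribution.

## 1. Introduction

Let the covariates $x\in\mathbb R^p$ and the response $y$ satisfy

$$y=f(x)+\epsilon,\qquad f(x)=g(\langle u_1^\star,x\rangle,\dots,\langle u_k^\star,x\rangle),\tag{1}$$

where $\epsilon$ is independent noise with mean zero and variance $\sigma^2$. The link $g$ is unknown, and the target is the index space $\mathcal U^\star=\mathrm{Span}(u_1^\star,\dots,u_k^\star)$. Semiparametric least squares (Ichimura, 1993) scores a subspace $W$ by the best fit that uses only the projection $\mathcal P_Wx$. Its population loss is

$$\mathcal R(W)=\min_h\mathbb E\big(y-h(\mathcal P_Wx)\big)^2=\mathbb Ey^2-\mathbb E\big(\mathbb E[f\mid\mathcal P_Wx]\big)^2.\tag{2}$$

We write $\mathcal R(u)$ when $W=\mathrm{Span}(u)$.

Dudeja and Hsu (2018) analyzed this objective for standard Gaussian $x$, with $h$ a polynomial of degree $L$. For $k=1$ and $L\to\infty$, their formula is

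$$\mathcal R(u)=\sigma^2+\sum_{l\ge1}a_l^{\star2}\big(1-\langle u,u^\star\rangle^{2l}\big),\tag{3}$$

where the $a_l^\star$ are the Hermite coefficients of $g$. Thus $\pm u^\star$ are the only local minimizers. They also found a robustness property. When $k>1$ but only one index is fitted, the positive local maxima and negative local minima of each Hermite correlation still lie in $\mathcal U^\star$. A misspecified fit sees only part of the index space, but it does not pick up irrelevant directions.

This leaves three issues.

1. The proofs rest on an identity for Hermite polynomials. They do not show whether the conclusions need Gaussian covariates, or only symmetry and light tails.
2. The landscape results we know of for other distributions restrict the link or assume that it is known.
3. The landscape (3) is flat near the equator $\langle u,u^\star\rangle=0$ whenever $a_1^\star=0$, and this is where a random initialization lands.

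We ask: *for which covariate distributions do all locally optimal single-index fits lie in the index space, for every link?* To our knowledge this question has not been studied. Our contributions are the following.

1. Multivariate Student covariates have this property for any number of degrees of freedom. Moreover, fits with at least $k$ indices have no spurious local minima (Theorem 4).
2. For Student covariates and $k=1$, the loss has the form (3), and the first coefficient is positive for every non-constant link (Theorem 7).
3. No other non-Gaussian distribution with a density and finite variance has the property (Theorem 9). We assume no symmetry or smoothness of the density. The polynomial objectives of Dudeja and Hsu single out the same family (Theorem 11).
4. For every non-Gaussian scale mixture of Gaussians with scale bounded away from zero and infinity, some single-index link makes the whole equator a spurious local minimum (Theorem 12).

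### 1.1. Related Work

**Gaussian Landscapes:** The least $l\ge1$ with $a_l^\star\ne0$ is the order of degeneracy of Dudeja and Hsu (2018), also called the information exponent (Ben Arous et al., 2021). Bietti et al. (2023) analyze (2) over subspaces for Gaussian multi-index models and prove global convergence of gradient flow. The Gaussian case of Theorem 4 is essentially contained in the first and last of these papers. We include it for completeness.

**Non-Gaussian Covariates:** The closest work is by Zweig et al. (2023). They study single-index landscapes with a known link under spherical and near-Gaussian designs, and give sufficient conditions on the link and the design. Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) study the complexity of learning under spherical designs, using estimators built from spherical harmonics. Cornacchia et al. (2025) remove degeneracy by shifting the covariates at random. Theorem 7 instead uses one fixed, centered design for all links.

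**Design Conditions in Dimension Reduction:** A misspecified linear fit recovers the index direction when conditional means are linear (Li and Duan, 1989). Requiring this in all directions characterizes elliptical laws (Eaton, 1986), and an elliptical law is determined by its conditional variances (Cambanis et al., 1981). We reuse Eaton's argument, and Theorem 11 is a short step from these results. Yin et al. (2008) extract directions successively under elliptical designs by globally optimizing an information criterion. Theorem 9 shows that ellipticity is not enough to control the local minima of (2).

**Other related work:** The Student density is the Poisson kernel of the extension problem of Caffarelli and Silvestre (2007), and Lemma 3 rests on this known fact. Simultaneous diagonalization of projections along different directions is classical in tomography, for the Gaussian weight and certain weights on a disc (Davison and Grünbaum, 1981). The proof of Theorem 7 establishes a heavy-tailed counterpart.

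### 1.2. Assumptions

Throughout, $x$ has a density, and $f$ is square integrable and not almost surely constant. The *standard Student* law with $\nu>0$ degrees of freedom has density proportional to

$$(1+\|x\|^2)^{-(\nu+p)/2}.$$

It is the law of $G/\sqrt{\chi^2_\nu}$, where $G\sim\mathcal N(0,I_p)$ is independent of the chi-square variable. Its orthogonal projections are standard Student with the same $\nu$. We call $x$ *Gaussian* or *Student* if it is an invertible affine image of the corresponding standard law.

**Definition 1** *The law of $x$ is* benign *if, in every model (1), every local minimizer of $u\mapsto\mathcal R(u)$ on $\mathbb S^{p-1}$ lies in $\mathcal U^\star$.*

**Remark 2** *The change of variables $x\mapsto Mx+b$ acts on $W$ and $\mathcal U^\star$ by $M^{-T}$ and preserves (2). Hence being benign is affine invariant.*

### 1.3. Notation

**Notation for Hermite Polynomials:** $H_l$ is the orthonormal Hermite polynomial of degree $l$. For standard Gaussians $Z,Z'$ with correlation $m$, we have $\mathbb E[H_l(Z)H_{l'}(Z')]=m^l\mathbb 1\{l=l'\}$ (O'Donnell, 2014).

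**Notation for Operators:** $A\preceq B$ means that $B-A$ is positive semidefinite. A law is *spherical* if it is invariant under orthogonal maps. The letter $C$ denotes constants that may change between occurrences.

**Outline:** Section 2 treats Student covariates. Section 3 gives the converse, and Section 4 treats bounded scale mixtures. Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Landscape of the Population Objective in Student Space

Let $z\in\mathbb R^d$ and $w\in\mathbb R$ be coordinates of $x$ along orthonormal directions. Think of $z$ as relevant and $w$ as irrelevant. For Gaussian $x$, including $w$ in a fitted index only adds independent noise. For other spherical laws, $|w|$ carries information about $\|z\|$, and a nonparametric fit can exploit it.

Student covariates carry this information too, but in a special form. Given $z$, the variable $w$ is $\sqrt{1+\|z\|^2}$ times a standard Student variable with $\nu+d$ degrees of freedom. Therefore

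$$(z,w)\overset{d}{=}\big(z,\ \zeta_0+\langle\zeta,z\rangle\big),$$

where $(\zeta_0,\zeta)\in\mathbb R^{1+d}$ is standard Student with $\nu+d$ degrees of freedom and is independent of $z$. An irrelevant covariate is thus a random affine function of the relevant ones. Using it amounts to choosing a direction in the index space at random and then forgetting the choice. The next lemma is a local form of this observation.

**Lemma 3** *Let $x$ be standard Student. For $a\in\mathbb R^d$ and $\eta>0$, let $q(t,a,\eta\mid z)$ be the density at $t$ of $\langle a,z\rangle+\eta w$ given $z$. Then*

$$(\partial_t^2+\mathcal B)\,q=0,\qquad\mathcal B:=\Delta_a+\partial_\eta^2-\frac{\nu+d-1}{\eta}\,\partial_\eta .$$

*For $\eta$ in a compact subset of $(0,\infty)$, the first and second derivatives of $\log q$ in $(t,a,\eta)$ are bounded uniformly in $(t,a,z)$.*

The operator is elliptic and does not involve $z$. The equation therefore survives averaging against any link, and it yields a maximum principle for the loss.

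**Theorem 4** *Let $x$ be Gaussian, or Student with any $\nu>0$. Let $W$ be a local minimizer of $\mathcal R$ among subspaces of dimension $r$. Then $W\subseteq\mathcal U^\star$ or $\mathcal R(W)=\sigma^2$. Moreover:*

1. *If $r=1$, then $W\subseteq\mathcal U^\star$. Thus the law of $x$ is benign.*
2. *If $r\ge k$, then $W$ is a global minimizer.*

**Remark 5 (Strict Saddles)** *Let $x$ be standard Student, and let $u\notin\mathcal U^\star$ be a unit critical point with fitted link $h$. Identity (6) in the proof shows that $\nabla^2\mathcal R(u)$ has an eigenvalue at most $-\frac{2}{k+1}\mathbb E[h'(\langle u,x\rangle)^2]$.*

For $k=1$ we can say more. We begin with an expansion that holds for every scale mixture $x=SG$, where $S>0$ is independent of $G\sim\mathcal N(0,I_p)$. Let $\tau$ be the law of $x_1$. For $\varphi\in L^2(\tau)$ put $\hat\varphi_l(s)=\mathbb E[\varphi(sG_1)H_l(G_1)]$. Define operators $A_l$ on $L^2(\tau)$ by

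$$\langle\varphi,A_l\psi\rangle=\mathbb E\big[\hat\varphi_l(S)\hat\psi_l(S)\big].$$

**Lemma 6** *We have $A_l\succeq0$ and $\sum_lA_l=I$, and $A_l$ annihilates functions whose parity differs from that of $l$. For unit vectors with $\langle u,u^\star\rangle=m$, put $(C_mg)(t)=\mathbb E[g(\langle u^\star,x\rangle)\mid\langle u,x\rangle=t]$. Then*

$$C_m=\sum_{l\ge0}m^lA_l,\qquad\mathcal R(u)=\sigma^2+\|g\|^2-\|C_mg\|^2 .$$

For the Gaussian, the $A_l$ are mutually orthogonal projections, which gives (3). For a general mixture, the cross terms $\langle A_lg,A_{l'}g\rangle$ can be negative. For the Student law we show that the $A_l$ commute, so these terms are nonnegative. The role of the Ornstein–Uhlenbeck operator is played by

$$\mathcal Lg=-(1+t^2)g''+(\nu-1)tg',\qquad\langle g,\mathcal Lg\rangle=\mathbb E\big[(1+x_1^2)g'(x_1)^2\big].$$

**Theorem 7** *Let $x$ be standard Student and $k=1$. There are coefficients $b_j\ge0$, depending only on $g$ and $\nu$, such that*

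$$\mathcal R(u)=\sigma^2+\sum_{j\ge1}b_j\big(1-\langle u,u^\star\rangle^{2j}\big).$$

*For every non-constant link, $b_1>0$. If $\|\mathcal Lg\|^2\le R^2$ and $\langle g,\mathcal Lg\rangle\ge\mu>0$, then*

$$b_1\ge\mu\,e^{-\pi R/\sqrt\mu}.$$

The last two conditions are the Student versions of the smoothness and signal strength assumptions of Dudeja and Hsu. Comparison with (3) shows that every Student landscape is a Gaussian landscape with order of degeneracy one.

**Remark 8 (Gradient Flow)** *Along spherical gradient flow, Theorem 7 shows that $\log\frac{m^2}{1-m^2}$ grows at rate at least $4b_1$. Starting from $|m|\asymp p^{-1/2}$, the flow reaches $m^2=1-\varepsilon$ in time $O(b_1^{-1}\log(p/\varepsilon))$. In the Gaussian landscape with order of degeneracy $l\ge2$, leaving the equator takes time of order $p^{l-1}$.*

## 3. Characterizing the Benign Distributions

**Theorem 9** *Let $p\ge3$, and let $x$ have a density and finite second moments. The following are equivalent.*

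1. *The law of $x$ is benign.*
2. *The requirement of Definition 1 holds for all models with $k=2$ and $g\in C_c^\infty(\mathbb R^2)$.*
3. *$x$ is Gaussian or Student.*

Only the implication from 2 to 3 remains. The difficulty is that (2) depends on the density in a non-local way. We localize it using links that oscillate rapidly in one index.

Write $x=(t,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$ in any linear coordinates, and let $\mathbb E_t$ denote expectation given the first coordinate. Say that a continuous function $\Psi(\xi,\eta)$ on $\mathbb R\times\mathbb R^{p-2}$ has a *stray peak* if $\max_K\Psi>\max_{\partial K}\Psi$ for some compact set $K\subset\{\eta\ne0\}$.

**Lemma 10** *Assume statement 2 of Theorem 9. For almost every value of $t$, no finite sum*

$$\Psi_t(\xi,\eta)=\sum_j\Big|\mathbb E_t\big[a_j(z)\,e^{i\omega_j(\xi z+\langle\eta,w\rangle)}\big]\Big|^2,\tag{4}$$

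*with bounded complex functions $a_j$ and frequencies $\omega_j>0$, has a stray peak.*

The proof of Theorem 9 then has three steps.

1. **Small frequencies:** As $\omega\to0$, (4) becomes a linear regression problem. This forces conditional means to be linear, so $x$ is spherical after whitening.
2. **Combining frequencies:** A separating hyperplane argument shows that the characteristic function of each slice satisfies a family of differential equations. Unless the slice is Gaussian, they are of second order with a common principal part.
3. **Solving the equations:** The only solutions are Gaussian and Student characteristic functions.

Dudeja and Hsu work with the loss $\mathcal R_L$, in which $h$ in (2) is a polynomial of degree at most $L$. Call $L$ *safe* if, for every single-index model with a bounded link, $u^\star$ minimizes $\mathcal R_L$ and every local minimizer of $\mathcal R_L$ is global.

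**Theorem 11** *Let $p\ge2$, and let $x$ have a density and finite fourth moments. The degrees $1$ and $2$ are both safe if and only if $x$ is Gaussian or Student. In that case every $L$ with $\mathbb E\|x\|^{2L}<\infty$ is safe.*

## 4. Spurious Minima at a Random Initialization

The minimizers constructed for Theorem 9 come from misspecified models, and they may lie close to the index space. For a natural class of sub-Gaussian designs, the failure is more severe.

**Theorem 12** *Let $x=SG$, where $S$ is non-constant and takes values in a compact subset of $(0,\infty)$. There are a finite sum of cosines $g$ and constants $c,m_0>0$, all independent of $p$, such that the single-index model with link $g$ satisfies*

$$\mathcal R(u)=\mathrm{const}+c\,m^2+O(m^4),\qquad m=\langle u,u^\star\rangle .$$

*Every point of the equator is a local minimizer that is not global. With probability at least $1-2e^{-pm_0^2/2}$, gradient flow from a uniformly random unit vector converges to the equator.*

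**Remark 13** *For fixed $p$, such designs come arbitrarily close in total variation to the standard Gaussian and to every standard Student law. The failure is caused by fitting the link. If $g$ is known, the relevant correlation is $\langle g,C_mg\rangle$, which is nondecreasing on $[0,1]$ by Lemma 6.*

## 5. Conclusion and Future Work

The robustness of single-index fits observed by Dudeja and Hsu does not follow from spherical symmetry or light tails. Among laws with a density and finite variance, the Gaussian shares it only with the Student family, where the single-index landscape is also free of degenerate critical points.

Several questions remain. Our results concern population losses, and we do not know how many samples are needed for the empirical landscape to inherit Theorem 7. The converse assumes finite variance, although Theorem 4 does not. Finally, we have not characterized the laws for which only *global* minimizers of (2) must lie in $\mathcal U^\star$, or those for which (2) has no spurious minima when $k=1$. Both classes may be larger.

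## Appendix A. Missing Proofs from Section 2

### A.1. Multi-index model

**Proof of Lemma 3** Put $\kappa=\nu+d$, $\ell=\sqrt{1+\|z\|^2}$ and $\Pi(v,t)=v^\kappa(v^2+t^2)^{-(\kappa+1)/2}$. Dividing the density of $(z,w)$ by that of $z$ gives

$$q=c_\kappa\,\Pi\big(\eta\ell,\ t-\langle a,z\rangle\big).$$

With $\varrho=v^2+t^2$, differentiation gives

$$\Pi_{tt}=(\kappa+1)v^\kappa\varrho^{-(\kappa+5)/2}\big[(\kappa+3)t^2-\varrho\big],$$

$$\Pi_{vv}-\tfrac{\kappa-1}{v}\Pi_v=(\kappa+1)v^\kappa\varrho^{-(\kappa+5)/2}\big[(\kappa+3)v^2-(\kappa+2)\varrho\big].$$

These two expressions sum to zero. Now $(\partial_t^2+\Delta_a)q$ is $c_\kappa(1+\|z\|^2)$ times the first, and the $\eta$-terms of $\mathcal Bq$ are $c_\kappa\ell^2$ times the second. This proves the equation.

For the bounds, let $\upsilon=(t-\langle a,z\rangle)/\ell$. Up to a function of $z$,

$$\log q=\kappa\log\eta-\tfrac{\kappa+1}2\log(\eta^2+\upsilon^2).$$

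The first two derivatives of this expression in $(\eta,\upsilon)$ are bounded, and $\upsilon$ is linear in $(t,a)$ with gradient of norm one. ■

**Proof of Theorem 4** By Remark 2 we may take $x$ standard. Suppose $W\not\subseteq\mathcal U^\star$. Choose a hyperplane $W_0$ of $W$ that contains $W\cap\mathcal U^\star$, and put $z_0=\mathcal P_{W_0}x$. We will show that

$$f=\mathbb E[f\mid z_0].\tag{5}$$

This proves the theorem. It gives $\mathcal R(W)=\sigma^2$. If $r=1$, it says that $f$ is constant, which is excluded. If $r\ge k$, the other alternative $W\subseteq\mathcal U^\star$ means $W=\mathcal U^\star$, which is also an exact fit.

Pick $u\in W\setminus W_0$ and let $V=\mathcal U^\star+W_0$. Then $u\notin V$, since otherwise $u-w_0\in W\cap\mathcal U^\star\subseteq W_0$ for some $w_0\in W_0$. Let $z\in\mathbb R^d$ be the coordinates of $x$ in an orthonormal basis of $V$. Both $f$ and $z_0$ are functions of $z$. We can write $\langle u,x\rangle=\langle\bar a,z\rangle+\bar\eta w$, where $\bar\eta>0$ and $w$ is a coordinate orthogonal to $V$. Define

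$$T=\langle a,z\rangle+\eta w,\qquad F(a,\eta)=\mathbb E\big(\mathbb E[f\mid z_0,T]\big)^2 .$$

By (2), $F$ has a local maximum at $(\bar a,\bar\eta)$.

*Step 1: At $(\bar a,\bar\eta)$ the fit does not depend on $T$.*

First let $x$ be Student. Consider the following functions of $(t,a,\eta)$ and $z_0$:

$$N=\mathbb E[fq\mid z_0],\qquad D=\mathbb E[q\mid z_0],\qquad h=N/D.$$

Then $h=\mathbb E[f\mid z_0,T=t]$ and $F=\mathbb E\int Dh^2\,dt$.

Let $\bar q$ be the value of $q$ at $(\bar a,\bar\eta)$. By Lemma 3, near this point $q\ge\bar q/C$, while $q$ and its first two derivatives are bounded by $C\bar q$. Hence $Dh^2=N^2/D$ and its first two derivatives are bounded by

$$C\,\frac{\mathbb E[|f|\bar q\mid z_0]^2}{\mathbb E[\bar q\mid z_0]}\le C\,\mathbb E[f^2\bar q\mid z_0].$$

The right side has total integral $C\,\mathbb Ef^2$. So we may differentiate under all the integrals, and $\int\partial_t^2(Dh^2)\,dt=0$.

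Write $\mathcal A=\partial_t^2+\mathcal B$, and let $\nabla$ be the gradient in $(t,a,\eta)$. Lemma 3 gives $\mathcal AD=\mathcal A(Dh)=0$, so $D\,\mathcal Ah+2\langle\nabla D,\nabla h\rangle=0$. It follows that $\mathcal A(Dh^2)=2D\|\nabla h\|^2$. Integrating,

$$\mathcal BF=2\,\mathbb E\int D\,\|\nabla h\|^2\,dt.\tag{6}$$

At a local maximum $\mathcal BF\le0$. Since $D>0$, we get $\partial_th=0$ there.

Now let $x$ be Gaussian. Take $\eta'<\bar\eta$ close to $\bar\eta$, and let $T'=\langle\bar a,z\rangle+\eta'w$. The index for $\bar\eta$ can be realized as $T=T'+Z$, with $Z$ independent Gaussian noise. Let $h(z_0,T)$ and $\tilde h(z_0,T')$ be the two fits. The first is a conditional expectation of the second, so

$$\mathbb E(\tilde h-h)^2=F(\bar a,\eta')-F(\bar a,\bar\eta)\le0 .$$

Thus $h(z_0,T'+Z)=\tilde h(z_0,T')$ almost surely. Since $Z$ has a positive density, $h$ does not depend on its second argument.

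*Step 2: Proof of (5).*

By Step 1, $F(\bar a,\bar\eta)=\mathbb E(\mathbb E[f\mid z_0])^2$, which is a lower bound for $F$. So $F(a,\bar\eta)$ equals this bound for all $a$ near $\bar a$. For these $a$, the residual $\tilde f=f-\mathbb E[f\mid z_0]$ satisfies $\mathbb E[\tilde f\mid z_0,T]=0$. Therefore

$$0=\mathbb E\big[\tilde fe^{iT}\big]=\mathbb E\big[\tilde f\,\beta(z)\,e^{i\langle a,z\rangle}\big],\qquad\beta(z):=\mathbb E[e^{i\bar\eta w}\mid z].$$

In the Gaussian case $\beta$ is a positive constant. In the Student case $\beta(z)=\mathbb E_Ye^{-\bar\eta^2\ell^2/(2Y)}$, with $Y\sim\chi^2_{\nu+d}$ and $\ell=\sqrt{1+\|z\|^2}$. By the AM–GM inequality,

$$0<\beta(z)\le e^{-\bar\eta\ell/2}\,\mathbb Ee^{Y/8}.$$

In both cases the signed measure $\tilde f\beta\,d\mathbb P_z$ has an exponential moment. Its Fourier transform is real analytic and vanishes on an open set, so the measure is zero. Hence $\tilde f=0$. ■

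### A.2. Single-index model

**Proof of Lemma 6** Positivity and the parity claim follow from the definition. Parseval's identity, applied conditionally on $S$, gives $\sum_lA_l=I$. The Hermite identity, applied conditionally on $S$, gives

$$\mathbb E\big[\varphi(\langle u,x\rangle)g(\langle u^\star,x\rangle)\big]=\sum_lm^l\langle\varphi,A_lg\rangle .$$

The left side is $\langle\varphi,C_mg\rangle$. The formula for $\mathcal R$ is (2). ■

**Proof of Theorem 7** The substitution $t=\sinh\theta$, followed by multiplication by $\cosh^{-\nu/2}\theta$, transforms $\mathcal L$ into

$$-\partial_\theta^2+\frac{\nu^2}4-\frac{\nu(\nu+2)}{4\cosh^2\theta}\quad\text{on }L^2(d\theta).$$

The potential is bounded, so $\mathcal L$ is essentially self-adjoint on $C_c^\infty$. We use its closure. It is nonnegative, and its kernel consists of the constants.

*Step 1: A recurrence.* For $\varphi\in C_c^\infty$ put $J(a,\eta)=\mathbb E[g(z)\varphi(T)]$, where $T=az+\eta w$. Lemma 3 with $d=1$ and integration by parts give $\mathcal BJ=-\mathbb E[g(z)\varphi''(T)]$. In the coordinates $(a,\eta)=\varrho\,(m,\sqrt{1-m^2})$,

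$$\mathcal B=\partial_\varrho^2-\frac{\nu-1}\varrho\partial_\varrho+\frac1{\varrho^2}\Big[(1-m^2)\partial_m^2+(\nu-1)m\,\partial_m\Big].$$

At $\varrho=1$ we have $J=\langle g,C_m\varphi\rangle$, and the radial terms contribute $\mathbb E[g(z)(T^2\varphi''(T)-(\nu-1)T\varphi'(T))]$. Hence

$$\Big[(1-m^2)\partial_m^2+(\nu-1)m\,\partial_m\Big]\langle g,C_m\varphi\rangle=\langle g,C_m\mathcal L\varphi\rangle .$$

This holds for all $g\in L^2(\tau)$. Comparing coefficients of $m^l$ gives, on $C_c^\infty$,

$$(l+1)(l+2)\,A_{l+2}=A_l\big(\mathcal L+l^2-\nu l\big).\tag{7}$$

*Step 2: The operators commute.* By (7), $A_l\mathcal L$ agrees on a core with a bounded self-adjoint operator. Taking adjoints shows that $\mathcal LA_l$ is defined everywhere and equals the same operator. So $A_l$ commutes with $\mathcal L$, and hence with its spectral projections.

Let $\mathcal H_\Lambda^+$ and $\mathcal H_\Lambda^-$ be the even and odd parts of the spectral subspace of $\mathcal L$ for $[0,\Lambda]$. They are invariant under $\mathcal L$ and all the $A_l$, and as $\Lambda$ varies their span is dense. By (7) and parity, each $A_l$ acts on $\mathcal H_\Lambda^+$ as $A_0$ times a polynomial in $\mathcal L$. The same holds on $\mathcal H_\Lambda^-$ with $A_1$ in place of $A_0$. Therefore the $A_l$ commute with each other, and $A_lA_{l'}\succeq0$.

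These products vanish when $l+l'$ is odd. So

$$\|C_mg\|^2=\sum_{j\ge0}b_jm^{2j},\qquad b_j=\sum_{l+l'=2j}\langle A_lg,A_{l'}g\rangle\ge0 .$$

At $m=1$ the sum is $\|g\|^2$, which gives the stated formula.

*Step 3: The first coefficient.* We have $b_1=\langle g,(A_1^2+2A_0A_2)g\rangle$, and $2A_2=A_0\mathcal L$ by (7). On $\mathcal H_\Lambda^\pm$, (7) also gives

$$A_{l+2}\preceq\frac{\mathcal L+l^2}{(l+1)(l+2)}A_l .$$

The functions $\cosh(\sqrt\lambda\arcsin m)$ and $\sinh(\sqrt\lambda\arcsin m)$ solve $(1-m^2)Y''-mY'=\lambda Y$. So their Taylor coefficients are nonnegative and satisfy $(l+1)(l+2)c_{l+2}=(\lambda+l^2)c_l$. Iterating the inequality and using $\sum_lA_l=I$, we obtain

$$I\preceq A_0\cosh\big(\tfrac\pi2\sqrt{\mathcal L}\big)\ \text{ on }\mathcal H_\Lambda^+,\qquad\sqrt{\mathcal L}\preceq A_1\sinh\big(\tfrac\pi2\sqrt{\mathcal L}\big)\ \text{ on }\mathcal H_\Lambda^- .$$

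All these operators commute, so the inequalities may be squared. On both subspaces, and hence everywhere, $A_1^2+2A_0A_2\succeq\mathcal Le^{-\pi\sqrt{\mathcal L}}$. If $\mathsf m_g$ is the spectral measure of $g$, then

$$b_1\ge\int\lambda e^{-\pi\sqrt\lambda}\,\mathsf m_g(d\lambda).$$

This is positive unless $g$ is constant. Finally, the probability measure $\lambda\,\mathsf m_g(d\lambda)/\langle g,\mathcal Lg\rangle$ has mean at most $R^2/\mu$. Since $e^{-\pi\sqrt\lambda}$ is convex and decreasing, Jensen's inequality gives $b_1\ge\mu e^{-\pi R/\sqrt\mu}$. ■

## Appendix B. Missing Proofs from Section 3

### B.1. Oscillating links

**Proof of Lemma 10** A stray peak on $K$ persists under small uniform perturbations on $K$. We use this several times.

Let $\rho$ be the density of $x$. Almost every value $t_0$ has positive, finite marginal density and is a Lebesgue point of the map $t\mapsto\rho(t,\cdot)\in L^1(\mathbb R^{p-1})$. Suppose some $\Psi_{t_0}$ has a stray peak on $K$ at such a point. As an interval $I$ centered at $t_0$ shrinks, $\mathbb E[\Psi_t\mid t\in I]\to\Psi_{t_0}$ uniformly. This average has the form

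$$\tilde\Psi(\xi,\eta)=\sum_j\mathbb E\Big|\mathbb E_t\big[\tilde a_j(t,z)\,e^{i\omega_j(\xi z+\langle\eta,w\rangle)}\big]\Big|^2,$$

with $\tilde a_j=a_j(z)\mathbb 1\{t\in I\}/\sqrt{\mathbb P(t\in I)}$. Uniformly on $K$, the function $\tilde\Psi$ depends continuously on $\tilde a_j\in L^2(\mathbb P)$ and on $\omega_j$. So we may assume that $\tilde\Psi$ has a stray peak on $K$, that $\tilde a_j\in C_c^\infty(\mathbb R^2)$, and that the $\omega_j$ are distinct.

For small $\delta>0$, take the link and candidate direction

$$g(t,z)=2\,\mathrm{Re}\sum_j\tilde a_j(t,z)e^{-i\omega_jt/\delta},\qquad u=(1,\delta\xi,\delta\eta).$$

With $T=\langle u,x\rangle$, we have $e^{-i\omega_jt/\delta}=e^{-i\omega_jT/\delta}e^{i\omega_j(\xi z+\langle\eta,w\rangle)}$. Let $D$ be the density of $T$, and let $N_j$ be its density under the complex measure $\tilde a_je^{i\omega_j(\xi z+\langle\eta,w\rangle)}d\mathbb P$. Then

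$$\mathbb Ey^2-\mathcal R(u)=\int\frac1{D(s)}\Big(2\,\mathrm{Re}\sum_je^{-i\omega_js/\delta}N_j(s)\Big)^2ds.\tag{8}$$

Invertible linear maps act continuously on $L^1(\mathbb R^p)$. Hence $D$ and $N_j$ depend continuously in $L^1(\mathbb R)$ on $(\delta,\xi,\eta)$, including at $\delta=0$. The same is true of $N_jN_l/D$ and $N_j\bar N_l/D$, because these expressions are Lipschitz on the cone $|N_j|,|N_l|\le CD$.

The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$. So the oscillating terms of (8) vanish as $\delta\to0$, uniformly on $K$. The remaining terms are $2\sum_j\int|N_j|^2/D$, which tend uniformly to $2\tilde\Psi$.

For small $\delta$, the continuous function (8) therefore attains its maximum over $K$ at an interior point. The map $(\xi,\eta)\mapsto\mathrm{Span}(u)$ is a chart on the space of directions, so this point is a local minimizer of $\mathcal R$. It has $\eta\ne0$, so it lies outside the index space. Also $f$ is non-constant, because $\mathcal R$ is. This contradicts statement 2. ■

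### B.2. The converse

We need a measure-theoretic lemma.

**Lemma 14** *Let $E\subseteq\mathbb R^2$ have positive area, and let $\varphi:E\to\mathbb R$ be measurable. Suppose that in every direction, for almost every line $\ell$, the function $\varphi$ agrees a.e. on $E\cap\ell$ with an affine function. Then $\varphi$ agrees a.e. on $E$ with an affine function.*

**Proof** Call a line through $v\in E$ *good for $v$* if it meets $E$ in positive length and carries an affine function that equals $\varphi$ at $v$ and a.e. on its intersection with $E$. By Fubini's theorem, for almost every $v\in E$, almost every line through $v$ is good for $v$. So for almost every $(v,v')\in E^2$, the line $vv'$ is good for both points.

By Fubini's theorem again, we can fix $v$ and a line $\ell\not\ni v$ with three properties: $E\cap\ell$ has positive length, $\varphi$ is a.e. affine on it, and $vv'$ is good for both points for almost every $v'\in E\cap\ell$. Subtract an affine function so that $\varphi$ vanishes at $v$ and a.e. on $E\cap\ell$. Then $\varphi$ vanishes a.e. on $E\cap vv'$ for almost all such $v'$. So its zero set has positive area.

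Through any point, a set of lines of positive measure meets this zero set in positive length. For almost every point of $E$, one of these lines is good, which forces $\varphi=0$ at that point. ■

**Proof of Theorem 9** Theorem 4 shows that 3 implies 1, and 1 trivially implies 2. Assume 2. By Remark 2, we may take $\mathbb Ex=0$ and $\mathbb Exx^T=I_p$.

*Step 1: $x$ is spherical.* Use orthonormal coordinates $(t,z,w)$. Fix a value of $t$ for which Lemma 10 applies and the conditional law has a density and finite second moments. For a bounded real function $\varphi$, take one term in (4), with $a=e^{-i\omega\varphi(z)}$. As $\omega\to0$,

$$\frac{\Psi_t(\xi,\eta)-1}{\omega^2}\longrightarrow-\mathrm{Var}_t\big(\xi z+\langle\eta,w\rangle-\varphi(z)\big)$$

uniformly on compact sets. The limit is a strictly concave quadratic and cannot have a stray peak. So its maximizer has $\eta=0$.

Let $\tilde w$ be the residual of the affine regression of $w$ on $z$ within the slice. The maximizer has $\eta=\mathrm{Cov}_t(\tilde w)^{-1}\mathbb E_t[\tilde w\varphi(z)]$. Since $\varphi$ is arbitrary, $\mathbb E_t[\tilde w\mid z]=0$. That is, $\mathbb E[w\mid t,z]$ is affine in $z$ for almost every $t$.

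We may rotate the coordinates within the $(t,z)$-plane and repeat the argument. Lemma 14, applied on the set where the density of $(t,z)$ is positive, shows that $\mathbb E[w\mid t,z]$ is affine. It is then zero, because $w$ is centered and uncorrelated with $(t,z)$.

Now let $v\perp\zeta$. Since $p\ge3$, some plane contains $\zeta$ and is orthogonal to $v$. Hence $\mathbb E[\langle v,x\rangle e^{i\langle\zeta,x\rangle}]=0$. The characteristic function of $x$ thus has no tangential derivative, and $x$ is spherical.

*Step 2: Differential equations for a slice.* Almost every slice is now spherical. Fix such a slice that also satisfies the conditions in Step 1. Its characteristic function is $\phi(\xi,\|\eta\|)$, where

$$\phi(\xi,\eta)=\Phi\big((\xi^2+\eta^2)/2\big)$$

is real and $C^2$ on $\mathbb R^2$. We have $\Phi(0)=1$, and $\Phi(\infty)=0$ by the Riemann–Lebesgue lemma. From here on, $\eta$ is a scalar that stands for $\|\eta\|$.

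For $\omega>0$, let $\mathcal S_\omega$ be the real span of the functions $\phi(\omega\xi+\zeta,\omega\eta)$, $\zeta\in\mathbb R$. Taking each $a_j$ to be a real combination of the functions $e^{i\zeta z}$ shows that every sum $\sum_j\psi_j^2$ with $\psi_j\in\mathcal S_{\omega_j}$ has the form (4). No such sum can have a nondegenerate local maximum at $o=(0,1)$, since that would give a stray peak.

If $\nabla\psi(o)=0$, then $\psi^2$ has zero gradient and Hessian $2\psi(o)\nabla^2\psi(o)$ at $o$. The convex cone generated by these Hessians, over all $\omega$ and all such $\psi\in\mathcal S_\omega$, therefore contains no negative definite matrix. Separating it from the open cone of negative definite matrices gives a matrix $A\succeq0$, $A\ne0$, *independent of $\omega$*, such that

$$\psi(o)\cdot\mathrm{tr}\big(A\nabla^2\psi(o)\big)\ge0\quad\text{whenever }\psi\in\mathcal S_\omega\text{ and }\nabla\psi(o)=0 .$$

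If two linear functionals have a nonnegative product, then either the first vanishes or the second is a nonnegative multiple of it. Also, a functional that vanishes whenever $\nabla\psi(o)=0$ is a linear function of $\nabla\psi(o)$. So for each $\omega$ there is a vector $v$ such that, on the whole line $\eta=\omega$, either

$$\phi=\langle v,\nabla\phi\rangle\qquad\text{or}\qquad\mathrm{tr}(A\nabla^2\phi)=\langle v,\nabla\phi\rangle+c\phi\ \text{ for some }c\ge0 .$$

Take even parts in $\xi$, and put $s=(\xi^2+\omega^2)/2$ and $s_0=\omega^2/2$. For every $s_0>0$, one of the following holds for all $s>s_0$, with constants $b,c$ that may depend on $s_0$:

$$\Phi=b\,\Phi',\tag{9}$$

$$\big(A_{11}(s-s_0)+A_{22}s_0\big)\Phi''=b\,\Phi'+c\,\Phi,\qquad c\ge0.\tag{10}$$

The leading coefficient in (10) is positive for $s>s_0$. In either case $\Phi$ is real analytic on $(s_0,\infty)$. Since $s_0$ is arbitrary, $\Phi$ is analytic on $(0,\infty)$, and each of the equations extends to all $s>0$.

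*Step 3: Each slice is Gaussian or Student.* If $\Phi$ is an exponential, the slice is Gaussian. Suppose it is not. Then $\mathcal E=\mathrm{Span}(\Phi,\Phi')$ has dimension two, and (10) holds for every $s_0$.

We claim that $A_{11}=A_{22}$. Otherwise, subtracting (10) for two values of $s_0$ gives $\Phi''\in\mathcal E$. So $\mathcal E$ is the solution space of a second-order equation with constant coefficients. It is spanned by forward translates of $\Phi$, so all its members tend to zero. Thus both characteristic roots have negative real part. There are two cases.

- If $A_{11}=0$, then (10) is that equation. Since $c\ge0$, the product of its roots is at most zero, a contradiction.
- If $A_{11}>0$, then (10) gives $s\Phi''\in\mathcal E$, and differentiating gives $s\Phi'''\in\mathcal E$. Differentiation is invertible on $\mathcal E$, so $\Phi''$ and $\Phi'''$ span $\mathcal E$. Hence $s\mathcal E\subseteq\mathcal E$, which is impossible because the functions $s^n\Phi$ are linearly independent.

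This proves the claim. After rescaling the constants, (10) reads

$$s\Phi''=b\,\Phi'+c\,\Phi,\qquad c\ge0.\tag{11}$$

Let $V=\mathbb E_tz^2>0$. On the axis $\eta=0$ we have $\phi_{\eta\eta}=\Phi'$ and $\phi_{\xi\xi}=\Phi'+2s\Phi''$, and both tend to $-V$ as $s\to0$. So (11) gives $c=bV$. If $b=c=0$, then $\Phi$ is affine, which is impossible. Hence $b,c>0$.

Let $\Gamma$ have density proportional to $\gamma^be^{-\gamma}$ on $(0,\infty)$. One integration by parts shows that $\mathbb Ee^{-cs/\Gamma}$ solves (11). Its difference from $\Phi$ vanishes at $0$ and $\infty$. Since $c>0$, (11) prevents this difference from having a positive maximum or a negative minimum, so it is zero. The slice therefore has the law of $\sqrt{c/\Gamma}\,G$, which is Student.

*Step 4: From slices to $x$.* Write the density of $x$ as $\varrho(\|x\|^2)$. By Step 3, for almost all $s>t^2$, the function $\varrho(s)$ equals either $Ce^{-\beta s}$ or $C(\alpha+s)^{-\beta}$ with $\alpha>-t^2$. The form and the parameters do not depend on $t$, because the ranges of $s$ overlap. The marginal density of $t$ is positive near zero, so we may let $t\to0$. The formula then holds for almost all $s>0$, with $\alpha\ge0$. A pure power is not integrable on $\mathbb R^p$, so $\alpha>0$. ■

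### B.3. Polynomial fits

**Proof of Theorem 11** Let $x$ be standard Student with $\nu>2L$. For orthonormal coordinates $t,w$ and $j\le L$, the moment $\mathbb E[w^j\mid t]$ is zero for odd $j$ and proportional to $(1+t^2)^{j/2}$ for even $j$. So $C_m$ preserves the polynomials of degree at most $L$. Being self-adjoint, it commutes with the projection $\mathcal P_L$ onto them. Hence

$$\mathcal R_L(u)=\mathbb Ey^2-\|C_m\mathcal P_Lg\|^2 .$$

If $\mathcal P_Lg$ is constant, so is $\mathcal R_L$. Otherwise Theorem 7, applied to $\mathcal P_Lg$, shows that $\pm u^\star$ are the only local minimizers. The Gaussian case follows in the same way from (3).

Conversely, take $x$ centered and isotropic, and let $z=\langle u^\star,x\rangle$. Suppose $L$ is safe, and let $g(z)$ be bounded and orthogonal to $1,z,\dots,z^L$. Then the minimum $\mathcal R_L(u^\star)$ equals $\mathbb Ey^2$, which is also an upper bound for $\mathcal R_L$. So $\mathbb E[g(z)\langle u,x\rangle^L]=0$ for every $u$. Since this holds for all such $g$, the function $\mathbb E[\langle u,x\rangle^L\mid z]$ is a polynomial of degree at most $L$.

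For $L=1$ this gives $\mathbb E[w\mid z]=0$ for all orthonormal coordinates $z,w$. As in Step 1 above, $x$ is spherical. For $L=2$, symmetry then gives $\mathbb E[w^2\mid z]=\alpha+\beta z^2$. Here $\beta$ is the correlation of $z^2$ and $w^2$, and $|\beta|<1$ because $x$ has a density.

Take a bounded even link that is correlated with $z^2$. Then

$$\mathcal R_2(u)=\mathrm{const}-c\,\big(m^2+\beta(1-m^2)\big)^2,\qquad c>0 .$$

If $\beta<0$, then $m=0$ is a local minimum that is not global. So $\beta\ge0$.

Rotation invariance gives $\mathbb E[z\varphi(z)]=\mathbb E[w^2\varphi'(z)]$ for $\varphi\in C_c^\infty$. Hence the density $\rho$ of $z$ satisfies

$$(\alpha+\beta z^2)\rho(z)=\int_z^\infty t\rho(t)\,dt .$$

The right side is positive at zero and $\rho$ is integrable, so $\alpha>0$. The solution is Gaussian if $\beta=0$, and proportional to $(\alpha+\beta z^2)^{-1-1/(2\beta)}$ if $\beta>0$. A spherical law is determined by one marginal, so $x$ is Gaussian or Student. ■

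## Appendix C. Missing Proofs from Section 4

**Proof of Theorem 12** Let $[s_-,s_+]$ be the smallest interval containing the support of $S$. For a bounded even link, Lemma 6 shows that $\mathcal R$ is an analytic function of $m\in(-1,1)$ that does not depend on $p$, and

$$\mathcal R=\mathrm{const}-2\langle A_0g,A_2g\rangle\,m^2+O(m^4).$$

We must make $\langle A_0g,A_2g\rangle$ negative.

For $\gamma\in C^1[s_-,s_+]$, define

$$\varphi_\gamma(t)=\mathbb E[\gamma(S)\mid x_1=t],\qquad(J\gamma)(s)=\mathbb E\,\varphi_\gamma(sG_1),\qquad Q(\gamma)=\mathbb E\big[S^2\gamma'(S)(J\gamma)'(S)\big].$$

For any bounded $\varphi$,

$$\frac d{ds}\mathbb E\,\varphi(sG_1)=\frac1s\,\mathbb E\big[\varphi(sG_1)(G_1^2-1)\big]=\frac{\sqrt2}s\,\hat\varphi_2(s).\tag{12}$$

If $\gamma(s)=\mathbb Eg(sG_1)$, then $A_0g=\varphi_\gamma$, and (12) gives $2\langle A_0g,A_2g\rangle=Q(\gamma)$.

Next we show that $J$ is smoothing:

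$$\|(J\gamma)'\|_\infty\le C\,\mathbb E|\gamma(S)|.\tag{13}$$

Let $n_s$ be the $\mathcal N(0,s^2)$ density and $\rho=\mathbb En_S$. Then $\varphi_\gamma=\mathbb E[\gamma(S)n_S]/\rho$. By (12), it suffices to bound $\int(1+t^2)n_sn_{s'}/\rho\,dt$ uniformly over $s,s'\in[s_-,s_+]$. We have $n_sn_{s'}\le Ce^{-t^2/s_+^2}$. Since $\mathbb P(S^2\ge\frac34s_+^2)>0$, we also have $\rho(t)\ge C^{-1}e^{-2t^2/(3s_+^2)}$. This proves (13), and it shows that $Q$ is continuous on $C^1[s_-,s_+]$.

Let $\gamma_0(s)=s$ and $\theta=(J\gamma_0)'$. The densities $n_s$ have a monotone likelihood ratio in $|t|$, and $S$ is non-constant. So $\varphi_{\gamma_0}$ is strictly increasing in $|t|$. By (12), $\theta$ is positive and continuous on $[s_-,s_+]$.

We now add a steep decreasing perturbation. Put $\delta(s)=-c_Me^{Ms}$, with $c_M>0$ chosen so that

$$\mathbb E\big[S^2\delta'(S)\theta(S)\big]=-2\,\mathbb E\big[S^2\theta(S)\big].$$

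Then $\mathbb E|\delta'(S)|\le C$ uniformly in $M$, and so $\mathbb E|\delta(S)|\le C/M$. By (13),

$$Q(\gamma_0+\delta)=-\mathbb E\big[S^2\theta(S)\big]+O(1/M),$$

which is negative for large $M$.

The link $\cos(\sqrt{2j}\,z)$ corresponds to $\gamma(s)=e^{-js^2}$, and polynomials in $e^{-s^2}$ are dense in $C^1[s_-,s_+]$. Hence some finite sum of cosines $g$ has $Q<0$. This gives the expansion, with $c=-Q$.

It follows that $\mathcal R$ is strictly increasing in $|m|$ on some interval $|m|\le m_0$. So the equator consists of local minimizers. They are not global, because $g$ is non-constant and two orthogonal coordinates of $x$ have a positive joint density, so neither determines $g$ of the other. Gradient flow obeys $\dot m=-(1-m^2)\,d\mathcal R/dm$, so, after shrinking $m_0$ if necessary, it converges to $m=0$ from every $|m|<m_0$. A uniformly random unit vector has $|m|\ge m_0$ with probability at most $2e^{-pm_0^2/2}$. ■
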